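# A quasi-optimal parallel solver for the instationary Stokes and two-dimensional Navier–Stokes equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a space-time solver for incompressible flow with no-slip boundary conditions on an arbitrary Lipschitz polytope. The velocity is discretized by piecewise linears on a uniform grid in time, and by divergence-free Scott–Vogelius elements on uniformly refined meshes in space. Up to an algebraic tolerance, the computed velocity is a quasi-best approximation in the norm of $L_2(I;V)\cap H^1(I;V')$. For fixed tolerance and $N$ unknowns, the solver takes $\mathcal O(N)$ operations and $\mathcal O(\log^2N)$ parallel steps. We prove this for the Stokes equations in two and three dimensions, and for the two-dimensional Navier–Stokes equations with arbitrary data of finite energy. For the three-dimensional Navier–Stokes equations we prove it for solutions with a known bound in $L_\infty(I;L_4)$. In the nonlinear cases, the cost is polynomial and the quasi-optimality constant is exponential in a power of the respective bound.

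## 1 Introduction

Our subject is the time-parallel solution of the Navier–Stokes equations
$$\partial_tu-\Delta u+(u\cdot\nabla)u+\nabla p=g,\qquad \operatorname{div}u=0,\qquad u|_{\partial\Omega}=0,\qquad u(0)=u_0 \tag{1}$$
on $(0,T)\times\Omega$, and of the Stokes equations, in which the convection term is absent. The viscosity has been scaled to one, so that a large Reynolds number corresponds to large data.

A space-time method should ideally be *quasi-optimal*, in the sense that its error is at most a multiple of the best error from the trial space. It should also have linear cost and very few sequential steps. We show that these three properties can be had together for incompressible flow.

**Parallel complexity.** By serial complexity we mean the number of arithmetic operations. By parallel complexity we mean the number of steps with unlimited processors and free communication. Horton, Vandewalle and Worley [HVW95] asked whether efficient serial solvers for parabolic problems can be as parallel as those for elliptic problems.

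Van Venetië and Westerdiep [vVW21], building on [And13, And16, NS19, SW21], combined a minimal residual discretization with wavelets in time and multigrid in space. For scalar reaction-diffusion equations they state serial complexity $\mathcal O(N)$ and parallel complexity $\mathcal O(\log N)$ at fixed tolerance, relying on multigrid theory that assumes full elliptic regularity. The recent solver of [CMS27] also concerns scalar diffusion.

Less is known for incompressible flow. Well-posed space-time formulations were given in [GSS14] under $H^2$-regularity, and in [SS17] on Lipschitz domains in norms of fractional order in time, with a view to adaptive wavelet methods. The divergence-free wavelet method of [Ste11] and the least-squares method of [GS22] treat the Stokes equations with slip conditions. Robust preconditioners for a single time step are studied in, e.g., [MSW13, HLR26], and time-parallel flow solvers in [FHM05, DSW22]. Lemoine and Münch [LM21] analyze a damped Newton method for (1) in the norm used here. To our knowledge, no quasi-optimal no-slip solver has been proved to have both linear serial and polylogarithmic parallel complexity, even for the Stokes equations.

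**Our contribution.** Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be any Lipschitz polytope, possibly non-convex or with holes. Let $X^\delta$ be the tensor-product trial space of §2 and §4, with $N$ unknowns. It uses uniform refinement in time and in space, with no relation between the two mesh sizes. From any initial guess $w^0\in X^\delta$ we compute $\tilde u\in X^\delta$ with
$$\|u-\tilde u\|_X\le C\inf_{v\in X^\delta}\|u-v\|_X+\epsilon\|u-w^0\|_X,\qquad X=L_2(I;V)\cap H^1(I;V'),$$
where $V$ is the space of divergence-free fields in $H^1_0(\Omega)^d$. The serial complexity is $\mathcal O(N\log\epsilon^{-1})$ and the parallel complexity is $\mathcal O(\log^2N\log\epsilon^{-1})$. This holds

- for the Stokes equations, with constants independent of $T$ and of the data (Theorem 9);
- for (1) with $d=2$ and all data of finite energy, given a bound on that energy (Theorem 10);
- for (1) with $d=3$, provided that a solution exists and a bound for it in $L_\infty(I;L_4(\Omega))$ is given (Theorem 10).

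In the last two cases, the cost is polynomial in a parameter $\Lambda$ determined by the given bound (and by $T$ if $d=3$), and $C$ is exponential in $\Lambda$. Neither the data nor the mesh sizes need to be small. If the best error decays at an algebraic rate, nested iteration attains that rate in $\mathcal O(N)$ operations and $\mathcal O(\log^3N)$ parallel steps (Corollary 12).

We take the discretization and the wavelets in time from [SW21, vVW21]. The main difficulty is to precondition the norms $\|v\|_V^2+\sigma^2\|v\|_{V'}^2$ uniformly in $\sigma$, where $V'$ is $H^{-1}$ modulo gradients. We show that one pass of *full* multigrid yields such a preconditioner, using only approximation and inverse estimates. The inner preconditioner that this requires is built from vector potentials, and needs no elliptic regularity. For the nonlinear problem we divide the time axis into windows whose number is independent of the discretization. In two dimensions the windows depend on the unknown solution, and we find them at linear cost.

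**Organization of this paper.** The discretization is introduced in §2 and preconditioned in §3, under three assumptions on the spatial spaces. We verify these assumptions in §4, which settles the Stokes case. The Navier–Stokes equations are treated in §5, and §6 concludes.

**Notations.** We write $f\lesssim g$ if $f\le Cg$ with $C$ depending only on $\Omega$, the family of spatial meshes and the polynomial degree. We write $f\eqsim g$ if also $g\lesssim f$, and for self-adjoint operators this refers to their quadratic forms. The norm and inner product of $L_2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. A prime denotes a dual space or an adjoint. Arithmetic is exact.

## 2 Quasi-optimal approximations to the Stokes problem

### 2.1 The space-time formulation

Let $\Omega$ be a bounded connected polytope that is locally the region below a Lipschitz graph. Set
$$V:=\{v\in H_0^1(\Omega)^d:\operatorname{div}v=0\},\qquad \|v\|_V:=\|\nabla v\|.$$
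With $H$ the closure of $V$ in $L_2(\Omega)^d$, we have $V\hookrightarrow H\hookrightarrow V'$. For an interval $J=(t_0,t_1)\subset I:=(0,T)$, define $Y_J:=L_2(J;V)$ and $X_J:=Y_J\cap H^1(J;V')$, with
$$\|w\|_{X_J}^2:=\|w\|_{Y_J}^2+\|\partial_tw\|_{Y_J'}^2+\|w(t_0)\|^2 .$$
We omit the subscript when $J=I$. From $\frac{d}{dt}\|w\|^2=2(\partial_tw)(w)$ and $\|w\|^2\le\|w\|_V\|w\|_{V'}$ we obtain, for $t\in\bar J$,
$$\|w(t)\|\le\|w\|_{X_J},\qquad \|w(t)\|^2\le\|w\|_{Y_J}\big(|J|^{-1}\|w\|_{Y_J'}+2\|\partial_tw\|_{Y_J'}\big). \tag{2}$$
In particular, $\|w\|_{X_J}\le\sqrt2\,\|w\|_X$.

Let $(Av)(w):=(\nabla v,\nabla w)$, $B:=\partial_t+A$, and $\mathcal N(w)(v):=-\iint(w\otimes w):\nabla v$. Given $(g,u_0)\in Y'\times H$, the weak form of (1) is to find $u\in X$ with
$$Bu+\mathcal N(u)=g,\qquad u(0)=u_0. \tag{3}$$
The Stokes problem is (3) without $\mathcal N$. It has a unique solution in $X$, and so does (3) when $d=2$; see [Tem77, Ch. III].

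### 2.2 Minimal residual discretization

For $\sigma\ge0$, write $\langle v,w\rangle_\sigma:=(\nabla v,\nabla w)+\sigma(v,w)$, with norm $\|\cdot\|_\sigma$. Let $V_0,V_1,\dots$ be finite-dimensional subspaces of $V$, not necessarily nested, and put $V_{-1}:=\{0\}$. We assume the following, uniformly in $\ell$ and $\sigma$.

**(A1)** There are linear projections $\Pi_\ell$ of $V$ onto $V_\ell$ with
$$\|\Pi_\ell v\|_V+2^\ell\|v-\Pi_\ell v\|+4^\ell\|v-\Pi_\ell v\|_{V'}\lesssim\|v\|_V\qquad(v\in V).$$

**(A2)** $\|v\|_V\lesssim2^\ell\|v\|$ for $v\in V_{\ell-1}+V_\ell$.

**(A3)** There are self-adjoint $K_{\ell,\sigma}:V_\ell'\to V_\ell$ with $(K_{\ell,\sigma}^{-1}v)(v)\eqsim\|v\|_\sigma^2$ for $v\in V_\ell$.

Fix a level $L$ and a uniform partition of $J$ into $n_J$ elements. Let $X_J^\delta$ consist of the continuous piecewise linear functions with values in $V_L$, and $Y_J^\delta$ of the discontinuous piecewise quadratic ones. Quadratics are needed only in §5.

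With respect to an orthonormal piecewise Legendre basis in time, define $K_Y:=\mathrm{Id}\otimes K_{L,0}$ and $[g]_J^2:=g(K_Yg)$. This quantity is a sum of contributions from the elements of $J$. By (A3),
$$[g]_J\lesssim\|g\|_{Y_J'},\qquad\text{and}\qquad [g]_J\eqsim\|g\|_{L_2(J;V_L')}\ \text{ if $g$ is piecewise quadratic in time.} \tag{4}$$
Following [And13, SW21], we define
$$\mathcal S_J(g,a):=\operatorname*{argmin}_{w\in X_J^\delta}\ [g-Bw]_J^2+\|a-w(t_0)\|^2 .$$
With $\gamma_0w:=w(t_0)$, the minimizer solves the Schur complement equation $S^\delta w=B'K_Yg+\gamma_0'a$ on $X_J^\delta$, where $S^\delta:=B'K_YB+\gamma_0'\gamma_0$. The next lemma is essentially known [SW21]. We include the proof because we need uniformity in $J$.

**Lemma 1.** *For $w\in X_J^\delta$ we have $(S^\delta w)(w)\eqsim\|w\|_{X_J}^2$. For $(g,a)\in Y_J'\times H$ and $v\in X_J^\delta$,*
$$\|\mathcal S_J(g,a)-v\|_{X_J}\lesssim\|g-Bv\|_{Y_J'}+\|a-v(t_0)\|. \tag{5}$$

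*Proof.* Let $Q$ be the $H$-orthogonal projection onto $V_L$. By (A1) and (A2),
$$\|Qy\|_V\lesssim\|\Pi_Ly\|_V+2^L\|Q(y-\Pi_Ly)\|\lesssim\|y\|_V\qquad(y\in V).$$
Since $(x,y)=(x,Qy)$ for $x\in V_L$, it follows that
$$\|x\|_{V'}\eqsim\|x\|_{V_L'}\qquad(x\in V_L). \tag{6}$$
For $w\in X_J^\delta$, expanding the square gives
$$\|Bw\|_{L_2(J;V_L')}^2+\|w(t_0)\|^2=\|\partial_tw\|_{L_2(J;V_L')}^2+\|w\|_{Y_J}^2+\|w(t_1)\|^2 .$$
With (2), (4) and (6), this proves the first claim. Consequently the linear map $\mathcal S_J$ is uniformly bounded. It satisfies $\mathcal S_J(Bv,v(t_0))=v$, which gives (5). ∎

## 3 Solving efficiently on tensor-product discretizations

### 3.1 Wavelets in time

As in [vVW21], let $\{\psi_\lambda\}$ be the three-point wavelets of [Ste98] on $(0,1)$. They form a Riesz basis of $L_2$, and $\{2^{-|\lambda|}\psi_\lambda\}$ is a Riesz basis of $H^1$, where $|\lambda|$ is the level. Those with $|\lambda|\le j$ span the continuous piecewise linears on $2^j$ elements. The transform to the nodal basis takes $\mathcal O(2^j)$ operations and $\mathcal O(j+1)$ parallel steps. After a change of basis on level zero, we may assume that one member is $\psi_0\equiv1$.

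**Lemma 2.** *Let $n_J$ be a power of two. Write $w\in X_J^\delta$ as $w(t)=|J|^{-1/2}\sum_\lambda\psi_\lambda\big(\tfrac{t-t_0}{|J|}\big)w_\lambda$, and put $\sigma_\lambda:=2^{|\lambda|}/|J|$. Then*
$$\|w\|_{X_J}^2\eqsim\|w_0\|_{1/|J|}^2+\sum_{\lambda\ne0}\big(\|w_\lambda\|_V^2+\sigma_\lambda^2\|w_\lambda\|_{V'}^2\big).$$

*Proof.* The Riesz property in $L_2$ gives $\|w\|_{Y_J}^2\eqsim\sum_\lambda\|w_\lambda\|_V^2$. The Riesz property in $H^1$, with Poincaré's inequality, gives $\|\partial_tw\|_{Y_J'}^2\eqsim\sum_{\lambda\ne0}\sigma_\lambda^2\|w_\lambda\|_{V'}^2$.

The function $y:=w-|J|^{-1/2}w_0$ therefore satisfies $\|y\|_{Y_J}\lesssim\|w\|_{Y_J}$ and $|J|^{-1}\|y\|_{Y_J'}\lesssim\|\partial_tw\|_{Y_J'}$. By (2), $\|y(t_0)\|^2\lesssim\|w\|_{Y_J}\|\partial_tw\|_{Y_J'}$. So in $\|w\|_{X_J}^2$ we may replace $\|w(t_0)\|^2$ by $|J|^{-1}\|w_0\|^2$. ∎

### 3.2 Preconditioning the spatial blocks

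Fix $\sigma\ge0$, and let $G_\ell:V_\ell\to V_\ell'$ be the operator of $\langle\cdot,\cdot\rangle_\sigma$. Regard $A$ as a map $V_L\to V_L'$. By (6),
$$(G_LA^{-1}G_Lv)(v)=\|v\|_V^2+2\sigma\|v\|^2+\sigma^2\|v\|_{V_L'}^2\eqsim\|v\|_V^2+\sigma^2\|v\|_{V'}^2 . \tag{7}$$
We thus need a cheap substitute for $G_L^{-1}AG_L^{-1}$.

The substitute in [vVW21, §3.2] is $KAK$ with $K\eqsim G_L^{-1}$. Spectral equivalence alone does not justify this choice; cf. [BP86]. For example, take $\sigma\ge1$, $A=\operatorname{diag}(1,\sigma)$, $G=A+\sigma\,\mathrm{Id}$ and $K=\sigma^{-1}\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]\eqsim G^{-1}$. The first diagonal entries of $KAK$ and $G^{-1}AG^{-1}$ are $(4+\sigma)/\sigma^2$ and $(1+\sigma)^{-2}$. We need an approximate inverse that is accurate in the norm of $V$, and full multigrid [Hac85, Ch. 5] provides one.

Given $f=f_L\in V_L'$, define $f_{\ell-1}:=f_\ell\circ\Pi_\ell\in V_{\ell-1}'$ for $\ell=L,\dots,1$, and put $x_{-1}:=0$. For $\ell=0,\dots,L$, let $x_\ell$ be the result of a fixed number of steps
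$$x\leftarrow x+\omega K_{\ell,\sigma}(f_\ell-G_\ell x),$$
started at $\Pi_\ell x_{\ell-1}$. Set $F_\sigma f:=x_L$. For any $\theta>0$, (A3) lets us choose $\omega$ and the number of steps, independently of $\ell$ and $\sigma$, so that these steps reduce the error in $\|\cdot\|_\sigma$ by the factor $\theta$.

**Theorem 3.** *Assume (A1)–(A3). For $\theta$ small enough, independently of $L$ and $\sigma$,*
$$\|w-F_\sigma G_Lw\|_V\le\tfrac12\|w\|_V\qquad(w\in V_L).$$
*Consequently $F_\sigma'AF_\sigma\eqsim G_L^{-1}AG_L^{-1}$.*

*Proof.* Put $\rho_\ell:=1+\sqrt\sigma\,2^{-\ell}$. By (A1) and (A2),
$$\|v-\Pi_\ell v\|_\sigma\lesssim\rho_\ell\|v\|_V\quad(v\in V),\qquad\rho_\ell\|v\|_V\lesssim\|v\|_\sigma\quad(v\in V_{\ell-1}+V_\ell). \tag{8}$$
In particular, $\Pi_\ell$ is bounded in $\|\cdot\|_\sigma$ on $V_{\ell-1}+V_\ell$.

Let $f:=G_Lw$ and $w_\ell:=G_\ell^{-1}f_\ell$, so that $w_L=w$. For $\ell\ge1$ and $v\in V_{\ell-1}$, the first and third bounds in (A1) give
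$$|\langle w_{\ell-1}-w_\ell,v\rangle_\sigma|=|\langle w_\ell,\Pi_\ell v-v\rangle_\sigma|\lesssim(1+\sigma4^{-\ell})\|w_\ell\|_V\|v\|_V\lesssim\rho_\ell\|w_\ell\|_V\|v\|_\sigma .$$
By (8), the same bound holds for $|\langle w_\ell-\Pi_{\ell-1}w_\ell,v\rangle_\sigma|$. Adding the two and choosing $v=w_{\ell-1}-\Pi_{\ell-1}w_\ell$, we find $\|v\|_\sigma\lesssim\rho_\ell\|w_\ell\|_V$. Using (8) again, we obtain a constant $C$ with
$$\|w_\ell-w_{\ell-1}\|_\sigma\le C\rho_\ell\|w_\ell\|_V,\qquad\|w_{\ell-1}\|_V\le C\|w_\ell\|_V .$$
With $w_{-1}:=0$, Friedrichs' inequality gives the same for $\ell=0$.

Let $e_\ell:=\|w_\ell-x_\ell\|_\sigma$. The initial error on level $\ell$ is $\Pi_\ell(w_\ell-x_{\ell-1})$. After enlarging $C$, we therefore have
$$e_\ell\le C\theta\,(\rho_\ell\|w_\ell\|_V+e_{\ell-1}),\qquad e_{-1}=0 .$$
Note that $\rho_{\ell-1}\|w_{\ell-1}\|_V\le2C\rho_\ell\|w_\ell\|_V$. If $4C^2\theta\le1$, induction yields $e_\ell\le2C\theta\rho_\ell\|w_\ell\|_V$. Now (8) gives $\|w-x_L\|_V\lesssim e_L/\rho_L\lesssim\theta\|w\|_V$, which proves the first claim.

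The first claim implies $\|F_\sigma f\|_V\eqsim\|G_L^{-1}f\|_V$ for all $f\in V_L'$, which is the second. ∎

### 3.3 Solving the system

If $n_J$ is a power of two, we define $K_X$ in wavelet coordinates as
$$K_X:=\operatorname{blockdiag}\big[K_{L,1/|J|},\ (F_{\sigma_\lambda}'AF_{\sigma_\lambda})_{\lambda\ne0}\big].$$
Otherwise, we extend $J$ to the right to an interval $\hat J$ with $2^j\in(n_J,2n_J)$ elements. We then put $K_X:=R\hat K_XR'$, where $\hat K_X$ is the operator just defined on $\hat J$, and $R$ is restriction to $J$.

Let $\Phi_J(w;g,a)$ be the result of a fixed number of damped Richardson steps for the Schur complement equation, preconditioned by $K_X$ and started at $w$.

**Proposition 4.** *Under (A1)–(A3), $K_X^{-1}\eqsim S^\delta$. Hence the damping and the number of steps can be chosen, independently of $J$, $n_J$ and $L$, so that*
$$\|\Phi_J(w;g,a)-\mathcal S_J(g,a)\|_{X_J}\le\tfrac14\|w-\mathcal S_J(g,a)\|_{X_J}. \tag{9}$$

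*Proof.* If $n_J$ is a power of two, combine Lemmas 1 and 2, (7) and Theorem 3. Otherwise,
$$(K_X^{-1}w)(w)=\min_{R\hat w=w}(\hat K_X^{-1}\hat w)(\hat w)\eqsim\min_{R\hat w=w}\|\hat w\|_{X_{\hat J}}^2 .$$
The last minimum is at least $\|w\|_{X_J}^2$. Even reflection at $t_1$ shows that it is at most $2\|w\|_{X_J}^2$. ∎

## 4 A concrete setting: Scott–Vogelius elements

Let $\mathcal T_0$ be a conforming simplicial mesh of $\Omega$. Let $\mathcal T_\ell$ arise from $\mathcal T_{\ell-1}$ by the usual shape-regular subdivision of each simplex into $2^d$ children through its edge midpoints. Fix $k\ge d$. Let $U_\ell\subset H^1_0(\Omega)^d$ be the Lagrange space of degree $k$ on the mesh obtained by splitting each simplex of $\mathcal T_\ell$ into $d+1$ parts at its barycenter. We take
$$V_\ell:=U_\ell\cap V .$$

### 4.1 Construction of $\Pi_\ell$

**Lemma 5.** *These spaces satisfy (A1) and (A2). Moreover, $\Pi_\ell v$ on a simplex depends only on $v$ within distance $\mathcal O(2^{-\ell})$ of it.*

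*Proof.* On each simplex of $\mathcal T_{\ell-1}$, the components of a field in $U_{\ell-1}+U_\ell$ are affine pullbacks of functions from one of finitely many finite-dimensional subspaces of $H^1$. Scaling gives (A2).

Let $h:=2^{-\ell}$. We use the standard Fortin construction $\Pi_\ell v:=v_1+v_2+v_3$. Here $v_1\in U_\ell$ is the Scott–Zhang interpolant of $v$. The field $v_2$ is the combination of normal face bubbles of degree $d$ for which $v-v_1-v_2$ has zero flux through every face of $\mathcal T_\ell$.

For $v_3$ we use the following fact [GN18, Thm. 3.1]. On a split simplex $D$, every piecewise polynomial $q$ of degree $k-1$ with mean zero is the divergence of a continuous piecewise polynomial field of degree $k$ that vanishes on $\partial D$ and has $H^1$-seminorm $\lesssim\|q\|_{L_2(D)}$. On each $D\in\mathcal T_\ell$, let $v_3$ be the field of this kind, of least seminorm, that cancels the mean-free part of $\operatorname{div}(v_1+v_2)$.

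For $v\in V$, the mean of $\operatorname{div}(v_1+v_2)$ on each $D$ vanishes, so $\Pi_\ell v\in V_\ell$. For $v\in V_\ell$ we have $v_1=v$ and $v_2=v_3=0$. The Scott–Zhang estimates, the trace inequality and scaling show that $e:=v-\Pi_\ell v$ satisfies $\|e\|+h\|\nabla e\|\lesssim h\|v\|_V$.

It remains to bound $\|e\|_{V'}$. Let $w\in V$, and let $w_D$ be its mean on $D$. Since $\operatorname{div}e=0$, we have $\int_De\cdot w_D=\int_{\partial D}(w_D\cdot x)\,e\cdot n$. The field $e$ vanishes on $\partial\Omega$ and has zero flux through each interior face $F$. With $x_F\in F$, and $\mathrm j_F$ the jump of the means across $F$, it follows that
$$(e,w)=\sum_D\int_De\cdot(w-w_D)+\sum_F\int_F\big(\mathrm j_F\cdot(x-x_F)\big)\,e\cdot n_F .$$
By the trace and Poincaré inequalities, $\sum_F\|\mathrm j_F\|_{L_2(F)}^2\lesssim h\|w\|_V^2$ and $\sum_F\|e\|_{L_2(F)}^2\lesssim h\|v\|_V^2$. Both sums are thus $\lesssim h^2\|v\|_V\|w\|_V$. ∎

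### 4.2 Construction of $K_{\ell,\sigma}$

We combine local divergence-free corrections [Sch99] with an auxiliary space of potentials [HX07]. The potentials are expanded in a multilevel system that does not resolve the boundary, as in [KY94]. The use of Bogovskiĭ-type operators for estimates that are uniform in $\sigma$ follows [MSW13]. Potentials are scalar for $d=2$ and vector-valued for $d=3$.

**Lemma 6.** *There is a finite-dimensional space $Z\subset V$ such that every $v\in V$ can be written as $v=\operatorname{curl}\varphi+y$, with $\varphi\in H_0^2(\Omega)$, $y\in Z$, and*
$$\|\varphi\|_{H^1}+\|y\|\lesssim\|v\|,\qquad\|\varphi\|_{H^2}\lesssim\|v\|_V .$$

*Proof.* Let $H^s_{\bar\Omega}$ consist of the elements of $H^s(\mathbb R^d)$ supported in $\bar\Omega$. For $s=1,2$ it equals $H^s_0(\Omega)$. By [CM10, Thm. 4.6], there are operators $\mathcal P$ and $\mathcal L$ with $v=\operatorname{curl}\mathcal Pv+\mathcal Lv$ for every divergence-free $v$ on $\mathbb R^d$ supported in $\bar\Omega$. The maps $\mathcal P:H^s_{\bar\Omega}\to H^{s+1}_{\bar\Omega}$ and $\mathcal L:H^s_{\bar\Omega}\to H^{s'}_{\bar\Omega}$ are bounded for all $s$ and $s'$.

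Thus $\mathcal L$ maps $V$ to itself with $\|\mathcal Lv\|_V\lesssim\|v\|$, so it is compact on $V$. The space $\operatorname{curl}H^2_0(\Omega)$ contains the range of $\mathrm{Id}-\mathcal L$, and is therefore closed and of finite codimension in $V$. Let $Z$ be any complement. By the open mapping theorem, $\mathcal Lv=\operatorname{curl}\varphi'+y$ with $\|\varphi'\|_{H^2}+\|y\|_V\lesssim\|v\|$. Take $\varphi:=\mathcal Pv+\varphi'$. ∎

By (A1), $\Pi_\ell y\rightharpoonup y$ in $V$, so $\Pi_\ell Z$ is also a complement for large $\ell$. We may therefore take $Z$ to consist of finite element fields on one fixed mesh.

Let $\mathcal B_j$, $j\ge0$, be the set of tensor-product cubic B-splines on the grid $2^{-j}\mathbb Z^d$ whose supports lie in $\bar\Omega$. For $d=3$ we multiply them by the three unit vectors. For $\beta\in\mathcal B_j$ we write $|\beta|:=j$ and normalize $\|\beta\|=2^{-j}$.

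We use standard properties of B-splines [Sch07]. Each is a combination of B-splines of the next level supported within its own support, so the spaces $\operatorname{span}\mathcal B_j$ are nested. Moreover, $\|\sum_{\beta\in\mathcal B_j}c_\beta\beta\|^2\eqsim4^{-j}\sum c_\beta^2$.

**Lemma 7.** *For $m\in\{1,2\}$ and any coefficients,*
$$\Big\|\sum_\beta c_\beta\beta\Big\|_{H^m}^2\lesssim\sum_\beta4^{(m-1)|\beta|}c_\beta^2 . \tag{10}$$
*Every $\varphi\in H^2_0(\Omega)$ has an expansion $\varphi=\sum_\beta c_\beta\beta$ for which the reverse inequality holds for both values of $m$.*

*Proof.* Let $\varphi_j\in\operatorname{span}\mathcal B_j$. For $i\le j$, inverse estimates up to order three give
$$|\langle\varphi_i,\varphi_j\rangle_{H^m(\mathbb R^d)}|\lesssim\|\varphi_i\|_{H^{m+1}}\|\varphi_j\|_{H^{m-1}}\lesssim2^{i-j}\,2^{mi}\|\varphi_i\|\,2^{mj}\|\varphi_j\| .$$
Summing over $i$ and $j$ proves (10).

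For the converse, extend $\varphi$ by zero. Let $I_j$ be the $L_2$-bounded projection onto all level-$j$ splines on $\mathbb R^d$ given by dual functionals supported in the supports of the B-splines. It has approximation order at least three. Splitting $\hat\varphi$ at frequency $2^j$ gives
$$\|\varphi-I_j\varphi\|_{L_2(\mathbb R^d)}^2\lesssim\int\min\{1,(2^{-j}|\xi|)^6\}|\hat\varphi(\xi)|^2\,d\xi,$$
and therefore $\sum_j4^{mj}\|\varphi-I_j\varphi\|_{L_2(\mathbb R^d)}^2\lesssim\|\varphi\|_{H^m}^2$.

Obtain $I_j^0\varphi$ from $I_j\varphi$ by dropping the B-splines that are not in $\mathcal B_j$. The dropped part has norm $\lesssim\|\varphi\|_{L_2(\Omega_j)}$, where $\Omega_j$ is a boundary strip of width $\mathcal O(2^{-j})$. Hardy's inequality on Lipschitz domains [Gri85, Thm. 1.4.4.4] gives
$$\sum_j4^{mj}\|\varphi\|_{L_2(\Omega_j)}^2\lesssim\int_\Omega\frac{|\varphi|^2}{\operatorname{dist}(x,\partial\Omega)^{2m}}\,dx\lesssim\|\varphi\|_{H^m}^2 .$$
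Hence $\sum_j4^{mj}\|\varphi-I_j^0\varphi\|^2\lesssim\|\varphi\|_{H^m}^2$. With $I_{-1}^0:=0$, the differences $I_j^0\varphi-I_{j-1}^0\varphi\in\operatorname{span}\mathcal B_j$ give the required expansion. ∎

For $z\in2^{-\ell}\mathbb Z^d$, let $V_{\ell,z}$ consist of the fields in $V_\ell$ supported within distance $C2^{-\ell}$ of $z$, for a fixed and sufficiently large $C$. These spaces have bounded dimension. Let the family $\Xi_\ell\subset V_\ell$ consist of three groups, with levels $|\xi|$ as indicated:

1. an $H$-orthonormal basis of each $V_{\ell,z}$, with level $\ell$;
2. the fields $\Pi_\ell\operatorname{curl}\beta$ for $|\beta|\le\ell$, with level $|\beta|$;
3. the fields $\Pi_\ell y$ for $y$ in a fixed basis of $Z$, with level $0$.

We define
$$K_{\ell,\sigma}f:=\sum_{\xi\in\Xi_\ell}\frac{f(\xi)}{4^{|\xi|}+\sigma}\,\xi .$$

**Theorem 8.** *The operators $K_{\ell,\sigma}$ satisfy (A3).*

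*Proof.* By the additive Schwarz identity, it suffices to show that
$$\|v\|_\sigma^2\eqsim\min\Big\{\sum_\xi(4^{|\xi|}+\sigma)c_\xi^2:\ v=\sum_\xi c_\xi\xi\Big\}\qquad(v\in V_\ell).$$

For "$\lesssim$" we treat the three groups separately. The first is handled by finite overlap and (A2), and the third by (A1). For the second, let $\varphi=\sum_{|\beta|\le\ell}c_\beta\beta$. By (A1) and (10),
$$\|\Pi_\ell\operatorname{curl}\varphi\|_\sigma^2\lesssim(1+\sigma4^{-\ell})\|\varphi\|_{H^2}^2+\sigma\|\varphi\|_{H^1}^2\lesssim\sum_\beta(4^{|\beta|}+\sigma)c_\beta^2 .$$

For "$\gtrsim$", write $v=\operatorname{curl}\varphi+y$ as in Lemma 6, and expand $\varphi$ as in Lemma 7. Then
$$\sum_\beta4^{|\beta|}c_\beta^2\lesssim\|v\|_V^2,\qquad\sum_\beta c_\beta^2+\|y\|^2\lesssim\|v\|^2 . \tag{11}$$
Assign each $\beta$ with $|\beta|>\ell$ to a point $z\in2^{-\ell}\mathbb Z^d$ nearest to its support. Let $\varphi_z$ be the sum of the terms $c_\beta\beta$ assigned to $z$. By locality, $v_z:=\Pi_\ell\operatorname{curl}\varphi_z\in V_{\ell,z}$, and
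$$v=\Pi_\ell v=\sum_zv_z+\sum_{|\beta|\le\ell}c_\beta\,\Pi_\ell\operatorname{curl}\beta+\Pi_\ell y .$$
By (11), the last two terms contribute $\lesssim\|v\|_\sigma^2$ to the weighted sum of squared coefficients.

For the first term, Friedrichs' inequality on the support of $v_z$ gives $\|v_z\|\lesssim2^{-\ell}\|v_z\|_V\lesssim2^{-\ell}\|\varphi_z\|_{H^2}$. We apply (10) to each $\varphi_z$, and then (11) and (A2):
$$\sum_z(4^\ell+\sigma)\|v_z\|^2\lesssim(1+\sigma4^{-\ell})\|v\|_V^2\lesssim\|v\|_\sigma^2 .\qquad∎$$

### 4.3 Parallel complexity

Let $I$ be divided into $N_t$ elements, with $N_t$ a power of two. Put $N_{\mathbf x}:=\dim U_L\eqsim2^{dL}$, $N:=N_tN_{\mathbf x}$, and
$$\mathrm{err}_\delta:=\min_{v\in X^\delta}\|u-v\|_X .$$

We store elements of $V_\ell$ by their nodal values in $U_\ell$, and functionals on $V_\ell$ by any extension to $U_\ell$. The operators $K_{\ell,\sigma}$, $F_\sigma$ and $F_\sigma'$ do not depend on the extension, and they return divergence-free fields. No basis of $V_\ell$ is needed.

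We regard as given the values of $g$ and $u_0$ on the finite element basis functions, the number $\|u_0\|$, and the matrices used below. Each matrix entry is determined by a computation on $\mathcal O(1)$ elements.

**Theorem 9.** *Let $d\in\{2,3\}$, and let $u$ solve the Stokes problem. Given $w^0\in X^\delta$ and $\epsilon\in(0,\frac12]$, applying $\Phi_I(\cdot\,;g,u_0)$ a total of $\lceil\log_4\epsilon^{-1}\rceil$ times yields $\tilde u\in X^\delta$ with*
$$\|u-\tilde u\|_X\le C\,\mathrm{err}_\delta+\epsilon\|u-w^0\|_X,\qquad C\lesssim1 .$$
*On any interval $J$, one application of $\Phi_J$ has*

- *serial complexity $\mathcal O(n_JN_{\mathbf x})$;*
- *time-parallel complexity $\mathcal O(\log(2n_J)\,N_{\mathbf x})$;*
- *space-time-parallel complexity $\mathcal O(\log(2n_J)+\log^2N_{\mathbf x})$.*

*Proof.* By (5), $\|u-\mathcal S_I(g,u_0)\|_X\lesssim\mathrm{err}_\delta$. The error bound then follows from (9). We consider the cost of each component in turn.

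*The operator $K_{\ell,\sigma}$.* The first group of $\Xi_\ell$ gives a uniformly sparse matrix. The second is applied through the two-scale relations and the uniformly sparse matrix of $\Pi_\ell\operatorname{curl}$ on $\mathcal B_\ell$. The third needs $\mathcal O(1)$ inner products. The total is $\mathcal O(2^{d\ell})$ operations and $\mathcal O(\ell+1)$ parallel steps.

*Full multigrid.* On each level, $F_\sigma$ uses $\mathcal O(1)$ applications of $K_{\ell,\sigma}$ and of uniformly sparse matrices. Summing over the levels gives $\mathcal O(N_{\mathbf x})$ operations and $\mathcal O(\log^2N_{\mathbf x})$ steps. The adjoint $F_\sigma'$ consists of the transposed operations in reverse order, at the same cost.

*The space-time operators.* Both $S^\delta$ and $K_X$ consist of $\mathcal O(n_J)$ independent spatial blocks of these two kinds, of uniformly sparse matrices, and of wavelet transforms in time. The transforms take $\mathcal O(n_JN_{\mathbf x})$ operations in $\mathcal O(\log(2n_J))$ stages. ∎

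## 5 The Navier–Stokes equations

We keep the setting of §4 and consider two cases.

**(2D)** $d=2$, and we are given $E\ge1$ with $\|u_0\|^2+\|g\|_{Y'}^2\le E^2$. We put $\Lambda:=E^5$.

**(3D)** $d=3$, problem (3) has a solution $u\in X$, and we are given $\mu>0$ with $\|u\|_{L_\infty(I;L_4(\Omega))}\le\mu$. We put $\Lambda:=1+\mu^8T$.

A bound as in (3D) exists for every strong solution $u\in L_\infty(I;V)$.

**Theorem 10.** *In either case there is an algorithm that, given $w^0\in X^\delta$ and $\epsilon\in(0,\frac12]$, returns $\tilde u\in X^\delta$ with*
$$\|u-\tilde u\|_X\le e^{C\Lambda}\,\mathrm{err}_\delta+\epsilon\|u-w^0\|_X,\qquad C\lesssim1 .$$
*Its serial complexity is $\mathcal O(\Lambda^2N\log\epsilon^{-1})$, and its parallel complexity is $\mathcal O(\Lambda^3\log^2N\log\epsilon^{-1})$.*

The proof occupies §§5.1–5.3. Throughout, $v\in X^\delta$ is the best approximation to $u$. It is used only in the analysis.

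### 5.1 A sweep over time windows

Refine the partition of $I$ uniformly, and group its elements into consecutive windows $J_1,J_2,\dots$. The spaces $X^\delta_{J_i}$ refer to this finer partition, so they contain the restrictions of $v$ and $w^0$. Let maps $\mathcal N_i:X_{J_i}^\delta\to Y_{J_i}'$ and a number $n$ be given.

The *sweep* starts with $a_1:=u_0$. On $J_i$ it computes $w_i$ by $n$ steps
$$w\leftarrow\Phi_{J_i}\big(w;\,g-\mathcal N_i(w),\,a_i\big),$$
started at $w^0|_{J_i}$. The value of $w_i$ at the end of $J_i$ becomes $a_{i+1}$.

Once the windows cover $I$, let $\tilde g$ equal $g-\mathcal N_i(w_i)$ on $J_i$. We obtain $\tilde u\in X^\delta$ by applying $\Phi_I(\cdot\,;\tilde g,u_0)$ to $w^0$ a total of $n$ times, on the original partition. This last step removes the jumps between windows.

**Lemma 11.** *There are constants $c_0\in(0,1]$ and $C_0\ge2$ with the following property. Suppose that $\|u_0-v(0)\|\le\eta$. Suppose that, for $i\le m$, the map $\mathcal N_i$ has Lipschitz constant at most $c_0$ and*
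$$\|g-Bv-\mathcal N_i(v)\|_{Y_{J_i}'}\le\eta . \tag{12}$$
*Put $\zeta:=\eta+2^{-n}\|w^0-v\|_X$. Then $\|w_i-v\|_{X_{J_i}}\le C_0^i\zeta$ for $i\le m$. If these $m$ windows cover $I$, then $\|\tilde u-v\|_X\lesssim C_0^m\zeta$.*

*Proof.* By (5) and (9), on any interval $J=(t_0,t_1)$,
$$\|\Phi_J(w;f,a)-v\|_{X_J}\le\tfrac14\|w-v\|_{X_J}+C\big(\|f-Bv\|_{Y_J'}+\|a-v(t_0)\|\big). \tag{13}$$
Choose $c_0\le1/(4C)$. Let $d_i$ be the distance in $H$ between $a_i$ and the value of $v$ at the start of $J_i$. One step on $J_i$ turns an error $e$ into at most $e/2+C(\eta+d_i)$. Hence
$$\|w_i-v\|_{X_{J_i}}\le\sqrt2\,2^{-n}\|w^0-v\|_X+2C(\eta+d_i).$$
We have $d_1\le\eta$, and $d_{i+1}\le\|w_i-v\|_{X_{J_i}}$ by (2). The first claim follows by induction.

It implies $\|\tilde g-Bv\|_{Y'}^2\le\sum_{i\le m}(\eta+c_0C_0^i\zeta)^2\lesssim C_0^{2m}\zeta^2$. Iterating (13) on $I$ gives the second claim. ∎

We obtain the maps $\mathcal N_i$ by truncation, a familiar device; see, e.g., [CRK06]. If $b$ is a bilinear map between normed spaces with $\|b(w,w')\|\le|w|\,|w'|$, then
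$$w\mapsto\min\{1,(r/|w|)^4\}\,b(w,w)\quad\text{has Lipschitz constant at most }6r. \tag{14}$$
Indeed, the local Lipschitz constant is at most $2r$ where $|w|<r$, and at most $6r^4/|w|^3$ elsewhere.

### 5.2 Three dimensions

Take $m$ windows of equal length, with $m$ a power of two, and use a partition with $\max\{N_t,m\}$ elements. On each element $I'$, truncate $\mathcal N$ as in (14), with $r:=2\mu$ and $|w|:=\|w\|_{L_\infty(I';L_4)}$. This defines $\mathcal N_i$ on all $L_4$-valued functions that are affine on each element. For such functions, $|w|$ is attained at an endpoint and $|I'|^{1/2}|w|\lesssim\|w\|_{L_2(I';L_4)}$.

The inequality $\|y\|_{L_4}\lesssim\|y\|^{1/4}\|y\|_V^{3/4}$, with Hölder's inequality and (2), gives $\|w\|_{L_2(J;L_4)}\lesssim|J|^{1/8}\|w\|_{X_J}$. Therefore
$$\|\mathcal N_i(w)-\mathcal N_i(w')\|_{Y_{J_i}'}\lesssim\mu\|w-w'\|_{L_2(J_i;L_4)}\lesssim\mu(T/m)^{1/8}\|w-w'\|_{X_{J_i}} .$$
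A suitable $m\eqsim\Lambda$ makes the Lipschitz constant at most $c_0$.

Let $P$ be the elementwise $L_2$-projection onto affine functions of time. It is bounded on $L_2(J_i;L_4)$, has norm $5/3$ on $L_\infty(J_i;L_4)$, and satisfies $Pv=v$. In particular $\mathcal N_i(Pu)=\mathcal N(Pu)$, so
$$\|\mathcal N_i(v)-\mathcal N(u)\|_{Y_{J_i}'}\lesssim\mu\big(\|v-Pu\|_{L_2(J_i;L_4)}+\|Pu-u\|_{L_2(J_i;L_4)}\big)\lesssim\mu\|u-v\|_{L_2(J_i;L_4)}\lesssim\mathrm{err}_\delta .$$
Thus Lemma 11 applies with $\eta\lesssim\mathrm{err}_\delta$, and gives
$$\|u-\tilde u\|_X\le e^{C\Lambda}\big(\mathrm{err}_\delta+2^{-n}\|u-w^0\|_X\big). \tag{15}$$
A suitable $n\eqsim\Lambda+\log\epsilon^{-1}$ yields the error bound of Theorem 10.

Evaluating $\mathcal N_i$ requires only local polynomial integrals and sums. It costs no more than an application of $\Phi_{J_i}$, either serially or in parallel. The sweep visits $\mathcal O(\Lambda)$ windows with $\mathcal O(\Lambda N_t)$ elements in total, and performs $n$ steps on each. The complexity bounds follow from Theorem 9. ∎

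### 5.3 Two dimensions

Write $|w|_J:=\|w\|_{L_4(J\times\Omega)}$. Ladyzhenskaya's inequality $\|y\|_{L_4}^2\lesssim\|y\|\,\|y\|_V$ gives
$$|w|_J^2\lesssim\|w\|_{L_\infty(J;H)}\|w\|_{Y_J}\le\|w\|_{X_J}^2 . \tag{16}$$
We define $\mathcal N_i$ by (14) with the norm $|\cdot|_{J_i}$. We fix $r\eqsim1$ so small that the Lipschitz constant on $X_{J_i}$ is at most $c_0$.

We need windows on which $|v|_{J_i}\le r$. The energy bound does not prevent the $L_4$-norm from concentrating in arbitrarily short intervals, so we select the windows during the sweep.

**Step 1: reduction to small errors.** The energy inequality gives $\|u\|_{L_\infty(I;H)}\le E$ and $\|u\|_Y\le E$. By (3) and (16), $\|u\|_X\le R$ for a known $R\eqsim E^2$.

We replace both the input $w^0$ and the output $\tilde u$ by zero if their value of $(S^\delta w)(w)$ exceeds $C'R^2$. Here $C'$ is chosen, by Lemma 1, so that this happens only when $\|w\|_X\ge2R$. The replacement never increases the distance to $u$, and it ensures that this distance is $\lesssim E^2$.

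The error bound of Theorem 10 is then automatic if $\mathrm{err}_\delta\ge e^{-C_1\Lambda}$, for any fixed $C_1$. We may therefore assume $\mathrm{err}_\delta<e^{-C_1\Lambda}$, with $C_1$ to be chosen below. The function $g_v:=Bv+\mathcal N(v)$ is piecewise quadratic in time, and
$$\|v\|_{L_\infty(I;H)}+\|v\|_Y+\|g_v\|_{Y'}\lesssim E,\qquad\|\partial_tv\|_{Y'}\lesssim E^2 .$$
By (16), we also have
$$\eta:=\|g-g_v\|_{Y'}+\|u_0-v(0)\|\lesssim E\,\mathrm{err}_\delta .$$

**Step 2: the selection rule.** We use a threshold $\alpha:=c/E$, a power of two $M\eqsim E^4$, and a maximal number of windows $m\eqsim\Lambda$. Their constants are fixed in Steps 3 and 4, with $c$ chosen first. Divide each element of $I$ into $M$ parts, of length $\tau$.

Suppose that the sweep has reached the node $t_0$ with the value $a$. For $s\in\{\tau,2\tau,4\tau,\dots,T\}$, consider
$$q_s(b):=\|a-b\|^2+s\|b\|_V^2\qquad(b\in V_L).$$
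The quadratic part of $q_s$ is $s\|b\|_{1/s}^2$. We compute $b_s$ by $\mathcal O(\log(2E))$ Richardson steps preconditioned by $K_{L,1/s}$, starting from zero. Whenever $\|a\|\lesssim E$, this gives
$$q_s(b_s)\le\min q_s+\alpha^2/2 . \tag{17}$$

Let $s$ be the largest candidate with $q_s(b_s)\le\alpha^2$. The next window is $J=(t_0,t_1)$, where $t_1$ is the largest node in $(t_0,\min\{t_0+s,T\}]$ with $[g]_J\le\alpha$. If no such $s$ or $t_1$ exists, or if $m$ windows do not cover $I$, the algorithm returns zero.

In Steps 3 and 4 we assume, for a small constant $c'\le\frac14$, that
$$\eta\le c'\alpha\qquad\text{and}\qquad\|a-v(t_0)\|\le c'\alpha . \tag{18}$$

**Step 3: the window exists, and $|v|_J\le r$.** The functions $v$ and $g_v$ are polynomials of degree at most two on each original element. Inverse estimates in time and (4) therefore give
$$\sqrt\tau\,\|v(t_0)\|_V\lesssim EM^{-1/2},\qquad[g]_{(t_0,t_0+\tau)}\lesssim EM^{-1/2}+\eta .$$
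Take $M$ to be a large multiple of $E^2/\alpha^2$, and $c'$ small. Then $q_\tau(v(t_0))\le\alpha^2/2$ and $[g]_{(t_0,t_0+\tau)}\le\alpha$. By (17), both $s$ and $t_1$ exist.

Regard $b:=b_s$ as constant in time, and put $y:=v-b$. This function has values in $V_L$ and satisfies
$$By=g_v-Ab-\mathcal N(v),\qquad\|y(t_0)\|\le2\alpha .$$
We have $\|Ab\|_{Y_J'}\le\sqrt s\,\|b\|_V\le\alpha$. By (4), $\|g_v\|_{L_2(J;V_L')}\lesssim[g]_J+\eta\lesssim\alpha$. Testing the equation with $y$ on $(t_0,t)$ and using (16), we obtain
$$|y|_{(t_0,t)}\lesssim\alpha+|v|_{(t_0,t)}^2\qquad(t\in\bar J).$$
Moreover, $|b|_J^2\lesssim\|b\|\sqrt s\,\|b\|_V\lesssim E\alpha=c$.

The continuous function $f(t):=|v|_{(t_0,t)}$ thus satisfies $f(t_0)=0$ and $f\le C(\sqrt c+f^2)$, where $C$ does not depend on $c$, $c'$ or $M$. If $4C^2\sqrt c<1$, then $f$ cannot reach the value $2C\sqrt c$. For $c$ small enough we conclude that $|v|_J\le r$. So the truncation is inactive at $v$, and (12) holds on $J$.

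**Step 4: the number of windows.** Consider the windows that start under (18) and end before $T$. They are of two kinds.

If $t_1<t_0+s$, then $[g]_{(t_0,t_1+\tau)}>\alpha$. These enlarged windows cover each element at most twice. Their number is therefore at most $2[g]_I^2/\alpha^2\lesssim E^4$.

If $t_1=t_0+s$, then $2s$ is a candidate that was rejected, so $\min q_{2s}>\alpha^2/2$ by (17). Let $\bar v\in V_L$ be the mean of $v$ over $J$. Evaluating $q_{2s}$ at $\bar v$ and using (18), we find
$$\alpha^2\lesssim\|v(t_0)-\bar v\|^2+s\|\bar v\|_V^2\lesssim\|v\|_{Y_J}\big(\|v\|_{Y_J}+\|\partial_tv\|_{Y_J'}\big).$$
The second inequality follows from (2) applied to $v-\bar v$, and Poincaré's inequality in time. We sum over these disjoint windows and apply the Cauchy–Schwarz inequality. Their number is $\lesssim E^3/\alpha^2\lesssim E^5$.

We fix $m\eqsim\Lambda$ strictly larger than the sum of the two bounds.

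**Step 5: conclusion.** By Step 1, $\zeta\lesssim Ee^{-C_1\Lambda}+2^{-n}E^2$. Choose $C_1$ and $n\eqsim\Lambda+\log\epsilon^{-1}$ so large that $C_0^m\zeta\le c'\alpha$. Then (18) holds at $t_0=0$.

Suppose that (18) holds at the start of each of the first $i\le m$ windows. Step 3 gives (12) on these windows. Lemma 11 and (2) then give (18) at the end of the $i$th window. By induction and Step 4, the sweep reaches $T$ within $m$ windows. Lemma 11 now yields (15), and hence the error bound.

The sweep has $\mathcal O(\Lambda)$ windows and $MN_t\lesssim\Lambda N_t$ elements, so its cost is bounded as in §5.2. For each window, the $b_s$ are computed concurrently. This takes $\mathcal O(\log(2MN_t)\log(2E)\,N_{\mathbf x})$ operations and $\mathcal O(\log(2E)\log N_{\mathbf x})$ parallel steps. The node $t_1$ is found by binary search in the prefix sums of the element contributions to $[g]_I^2$, which are computed once. These costs lie within the stated bounds, whatever the size of $\mathrm{err}_\delta$. This completes the proof of Theorem 10. ∎

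### 5.4 Solving to higher accuracy

Fix an integer $\nu\ge1$. Let $X^{\delta_\ell}$ be the trial space with spatial level $\ell$ and $2^{\nu\ell}$ elements in time.

**Corollary 12.** *In the setting of Theorem 9 (with $\Lambda:=1$) or of Theorem 10, suppose that $\mathrm{err}_{\delta_\ell}\le c_u2^{-s\ell}$ for $\ell\le L$, with $s>0$ given. Then one can compute $\tilde u_L\in X^{\delta_L}$ with $\|u-\tilde u_L\|_X\le e^{C\Lambda}c_u2^{-sL}$. The serial complexity is $\mathcal O(\Lambda^2N)$ and the parallel complexity is $\mathcal O(\Lambda^3\log^3N)$, with constants that also depend on $s$.*

*Proof.* For $y\in V_{\ell-1}+V_\ell$, (A2) gives $\|y\|_V^2\lesssim4^\ell\|y\|_V\|y\|_{V'}$, so $\|y\|_V\lesssim4^\ell\|y\|_{V'}$. By (A1), $\Pi_\ell$ is therefore bounded on this space in the norms of $V$, $H$ and $V'$.

Run the solver on the levels $\ell=0,\dots,L$, with $w^0:=\Pi_\ell\tilde u_{\ell-1}$ and $\tilde u_{-1}:=0$. For $v\in X^{\delta_\ell}$ we have $w^0-v=\Pi_\ell(\tilde u_{\ell-1}-v)$. Hence $\|u-w^0\|_X\lesssim\mathrm{err}_{\delta_\ell}+\|u-\tilde u_{\ell-1}\|_X$. Taking $\epsilon$ to be a small multiple of $2^{-s}$, we get
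$$\|u-\tilde u_\ell\|_X\le e^{C\Lambda}\mathrm{err}_{\delta_\ell}+2^{-s-1}\|u-\tilde u_{\ell-1}\|_X .$$
The error bound follows by induction, after enlarging $C$. The serial costs form a geometric series, and there are $\mathcal O(\log N)$ levels. ∎

## 6 Conclusion

The velocity of a no-slip Stokes flow on any Lipschitz polytope can be approximated quasi-optimally, up to a fixed algebraic tolerance, in linear work and polylogarithmic parallel time. The same holds for every two-dimensional Navier–Stokes flow of finite energy, and for three-dimensional flows with a known bound in $L_\infty(I;L_4)$. The step that makes linear cost possible is Theorem 3, which applies to any Gelfand triple satisfying (A1)–(A3).

Our analysis is restricted to uniform refinement and exactly divergence-free elements, and it does not approximate the pressure. The parallel bound has one more logarithm than the one stated in [vVW21] for scalar problems. We have not optimized the dependence on $\Lambda$ or tested the method numerically. Locally refined meshes are the natural next case, since both (6) and Theorem 3 use a global inverse estimate.
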